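\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\ind}{\mathrm{ind}}

\title{Stability of grouped SHAP values for multi-output prediction: a martingale perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
SHAP values of a multi-output predictor are computed one output at a time, and are often added up over groups of features. We ask how much such a sum can amplify an $L^p$ error in the predictor, and determine the answer up to absolute constants for every norm on the outputs. For a group of $k\le n/2$ out of $n$ features, the worst-case amplification is that of martingale transforms of length $\sqrt k$. The upper bound comes from a random order that reproduces the Shapley value exactly while breaking every group into the least possible expected number of runs. Correlated Gaussian inputs give the lower bound. For root-mean-square errors and the maximum norm on $m$ outputs, the amplification has order $\min\{\lambda,\sqrt k\}$, where $\lambda=2+\log m$. Independent features obey a different sharp law, $\min\{\lambda,\sqrt{\lambda\log(1+k/\lambda)}\}$. The latter result also gives the order of second-order Riesz transforms on the Hamming cube, jointly in the exponent and the dimension.
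\end{abstract}

\maketitle

\section{Introduction and motivations}

SHAP \cite{LL} explains a prediction by dividing it among the input features according to the Shapley value \cite{Sh}. For predictors $f:\R^n\to\R^m$, Biccari, Ib\'a\~nez de Opakua, Mato, Millet, Morales and Zuazua \cite{B} show that the Shapley axioms force this division to be made separately for each output. They also prove a stability estimate \cite[Proposition 2.13]{B}: a uniform change of size $\varepsilon$ in the predictor, in the maximum norm on $\R^m$, changes each SHAP value by at most $2\varepsilon$. Neither $n$ nor $m$ enters this bound.

Applications call for more. Trained models are compared through averaged errors, such as the root-mean-square error, and conclusions are drawn about groups of features. This leads to our question: how stable is the total attribution of a group, and does the answer depend on the outputs, although the attribution rule never couples them?

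\medskip
\noindent\textbf{Main result (informal).}
\emph{For every norm on the outputs, the total SHAP value of $k\le n/2$ features is as stable, in the worst case and up to absolute constants, as a martingale transform of length $\sqrt k$. In the maximum norm on $m\ge2$ outputs, root-mean-square errors can be amplified by a factor of order $\log m$. About $(\log m)^2$ correlated features suffice for this, whereas independent features must number a positive power of $m$.}

\subsection{Mathematical origins: random orders and martingales}
Revealing the features in a fixed order produces a martingale of conditional predictions. A group is credited with the increments caused by its members, and their sum is a martingale transform. Spaces in which all such transforms are uniformly bounded are called UMD spaces \cite{Bu,HNVW}. The constants for martingales of a given length are studied in \cite{We}.

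The Shapley value averages over orders, so bounds on transforms pass to group attributions. Hyt\"onen and Naor \cite{HN} used this averaging for vector-valued functions on the cube. Peretz and Kraizberg \cite{PK} combined it with Burkholder's inequality on product spaces. The argument ignores cancellation between different orders, and our task is to measure that cancellation.

\subsection{Motivation for grouped attributions}
The metabolomic example in \cite{B} is interpreted through families of variables, such as lipid or inflammation markers. Summing SHAP values within families of dependent features is proposed in \cite{AJL} and characterized axiomatically in \cite{LLTZ}. When a model predicts a panel of biomarkers, the maximum norm asks that the explanation of a patient be accurate for the whole panel at once.

\subsection{The results in context: comparison with related estimates}
A first line of work concerns \textbf{scalar predictors}. Uniform estimates appear in \cite{LCL}, and dimension-free $L^2$ estimates for conditional and grouped explanations in \cite{MKFK}. The closest result is in the recent preprint \cite{Gl} on global feature importance. At prediction error $\varepsilon$, it finds worst-case errors of order $\varepsilon\min\{n,L_\varepsilon\}$ for a fixed order and $\varepsilon\min\{\sqrt n,L_\varepsilon\}$ for Shapley values, with $L_\varepsilon$ independent of $n$. It points out the resulting correspondence between $n$ and $n^2$ features, and uses the $\sqrt n$ fluctuations between readings from two channels. A square-root correspondence is thus known for that problem, and Corollary \ref{cor:max} below has the same form. Theorem \ref{thm:main} proves such a correspondence for every output norm and every exponent, without computing either side. Theorem \ref{thm:ind} shows that under independence the minimum of a square-root bound and a dimension-free bound is no longer sharp.

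A second line concerns \textbf{Riesz transforms}. On the uniform cube, a group attribution is a second-order Riesz transform. Domelevo and Petermichl \cite{DP} bound these by $p-1$ on $L^p$ for $p\ge2$. Chen and Dai \cite{CD} bound a randomized version by $C_p\sqrt n$ in every Banach space. The link between their Euclidean counterparts and UMD constants is established in \cite{GMS}. We determine the order of the norm throughout the range between the scales $p$ and $\sqrt n$.

\subsection{Paper's contributions}
\begin{itemize}
\item[(C1)] We construct a random order that yields the Shapley value and minimizes the expected number of runs of all groups simultaneously (Theorem \ref{thm:order}).
\item[(C2)] We identify the stability constant of group attributions for every output norm (Theorem \ref{thm:main}), and evaluate it for the maximum norm (Corollary \ref{cor:max}).
\item[(C3)] We find the sharp law for independent features in the maximum norm (Theorem \ref{thm:ind}).
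\end{itemize}

\subsection{Paper's organization}
Section \ref{sec:main} states the results and outlines the arguments. Section \ref{sec:compare} compares the two laws, and Section \ref{sec:end} lists open problems. Full proofs are in Appendix \ref{app:A} for general inputs and in Appendix \ref{app:B} for independent inputs.

\section{Grouped SHAP values and their stability}\label{sec:main}

Throughout, $Y$ is a nonzero separable real Banach space. The main example is $\R^m$ with any norm, and $\ell_\infty^m$ denotes $\R^m$ with the maximum norm. A group is a set $A\subset[n]$ of size $1\le k\le n-1$, and we put
\[
\kappa=\min\{k,n-k\}.
\]
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

\subsection{Random orders and the Shapley value}
For a game $v:\mathcal P([n])\to Y$, the Shapley value of player $i$ is
\begin{equation}\label{eq:shapley}
\phi_i(v)=\sum_{S\subseteq[n]\setminus\{i\}}w(S)\big[v(S\cup\{i\})-v(S)\big],
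\qquad w(S)=\frac{|S|!\,(n-|S|-1)!}{n!}.
\end{equation}
Let $P_i(\sigma)$ be the set of players preceding $i$ in an order $\sigma$ of $[n]$. Every law on orders defines a value through expected marginal contributions \cite{Web}, and different laws can define the same value.

\begin{definition}
A random order $\sigma$ is a \textbf{Shapley order} if $\PP(P_i(\sigma)=S)=w(S)$ whenever $i\notin S$. A \textbf{run} of $A$ is a maximal block of consecutive players of $\sigma$ that all belong to $A$. The number of runs is denoted by $R_A(\sigma)$.
\end{definition}

Marginal contributions telescope within a run, so it pays to have few runs. The uniform order has $k(n-k+1)/n\asymp\kappa$ runs on average. This can be reduced to a square root.

\begin{theorem}[Shapley orders with fewest runs]\label{thm:order}
For every partition $\mathcal A$ of $[n]$ into groups there is a Shapley order $\sigma$ such that, for each $A\in\mathcal A$, with $k=|A|$,
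\[
\E R_A(\sigma)\le\frac kn+\frac\pi2\sqrt\kappa .
\]
Moreover, $\E R_A(\sigma)\le\E R_A(\sigma')$ for every Shapley order $\sigma'$ and every $A\in\mathcal A$.
\end{theorem}

\begin{proof}[Proof sketch]
The Shapley weights prescribe how often an order enters a given coalition through each group, and how often it leaves through each group. They leave the joint law of entry and exit free. We couple the two so that they agree as often as possible. See Appendix \ref{app:A}.
\end{proof}

For a game with $v(\varnothing)=0$ and a partition into $g$ groups, one draw of $\sigma$ gives unbiased estimates of all the group totals, and these add up to $v([n])$. It requires one evaluation of $v$ per run, hence at most $1+\frac\pi2\sqrt{gn}$ evaluations on average.

\subsection{Stability for arbitrary output norms}
Let $X\sim\mu$ be a random vector in $\R^n$ and let $1\le p\le\infty$. For $f\in L^p(\mu;Y)$ write $E_Sf=\E[f(X)\mid X_S]$. The SHAP values of \cite{B}, viewed as functions of the input, and their group totals are
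\[
\phi_if=\sum_{S\subseteq[n]\setminus\{i\}}w(S)(E_{S\cup\{i\}}-E_S)f,
\qquad \phi_Af=\sum_{i\in A}\phi_if .
\]

\begin{definition}
The \textbf{stability constant} $K_p(n,k;Y)$ is the least $K$ such that
\[
\|\phi_Af-\phi_Ag\|_{L^p(\mu;Y)}\le K\|f-g\|_{L^p(\mu;Y)}
\]
for all $\mu$, $f$, $g$ and all groups of size $k$. Restricting $\mu$ to product measures defines $K^{\ind}_p(n,k;Y)$.
\end{definition}

\begin{definition}\label{def:beta}
An \textbf{alternating transform of length $r$} is an operator
\[
F\longmapsto\sum_{j=1}^r\big(\E[F\mid\F_{2j}]-\E[F\mid\F_{2j-1}]\big),
\]
where $\F_1\subseteq\dots\subseteq\F_{2r}$ are $\sigma$-algebras on some probability space. We write $\beta_p(r;Y)$ for the supremum of the norms of these operators on $L^p(Y)$, and $\beta_p(\infty;Y)=\sup_r\beta_p(r;Y)$.
\end{definition}

\begin{theorem}[Square-root law]\label{thm:main}
For all $Y$, $1\le p\le\infty$ and $1\le k\le n-1$,
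\begin{equation}\label{eq:main}
\tfrac1{26}\,\beta_p\big(\lceil\sqrt\kappa\,\rceil;Y\big)\le K_p(n,k;Y)\le3\,\beta_p\big(\lceil\sqrt\kappa\,\rceil;Y\big).
\end{equation}
In addition, for every integer $r\ge1$,
\begin{equation}\label{eq:fine}
\Big(1-\frac{20r^2}{\kappa}\Big)\beta_p(r;Y)\le K_p(n,k;Y)\le\beta_p(\infty;Y).
\end{equation}
Both lower bounds remain true if $\mu$ is restricted to nondegenerate Gaussian laws.
\end{theorem}

\begin{proof}[Proof sketch]
Theorem \ref{thm:order} writes $\phi_A$ as an average of short alternating transforms. Conversely, let the features in $A$ and in its complement sample two independent random polynomials at nearby points. In the limit, any $a$ samples of a polynomial reveal exactly its first $a$ coefficients. We encode a martingale in well-separated coefficients, taken alternately from the two polynomials. They are usually revealed in the intended order, and the exceptions cost a small multiple of $\beta_p(r;Y)$. See Appendix \ref{app:A}.
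\end{proof}

By \eqref{eq:fine}, $K_p(n,k;Y)\to\beta_p(\infty;Y)$ as $\kappa\to\infty$. For $1<p<\infty$, group attributions are therefore stable uniformly in $n$ and $k$ if and only if $Y$ is a UMD space. The theorem remains quantitative when no dimension-free bound exists. For example, $\beta_p(r;Y)=O(r^\alpha)$ holds if and only if $K_p(n,k;Y)=O(\kappa^{\alpha/2})$.

\subsection{The maximum norm on the outputs}
For $2\le p<\infty$ and $m\ge1$, set
\[
\lambda=p+\log m .
\]

\begin{corollary}[Arbitrary features]\label{cor:max}
We have $K_p(n,k;\ell_\infty^m)\asymp\min\{\lambda,\sqrt\kappa\}$.
\end{corollary}

\begin{theorem}[Independent features]\label{thm:ind}
We have
\[
K_p^{\ind}(n,k;\ell_\infty^m)\asymp\min\Big\{\lambda,\sqrt{\lambda\log(1+\kappa/\lambda)}\Big\}.
\]
The lower bound holds for the uniform measure on $\{0,1\}^n$.
\end{theorem}

\begin{proof}[Proof sketch]
Write $\phi_A$ as a time integral along the semigroup that resamples the features. When $\kappa\ge\lambda$, about $J=\log(1+\kappa/\lambda)$ dyadic time scales matter. They share a total entropy dissipation of order $\lambda$, and the Cauchy--Schwarz inequality gives $\sqrt{\lambda J}$. When $J\lesssim\lambda$, parities of blocks of geometrically increasing sizes contribute $\sqrt{\lambda/J}$ at each scale. See Appendix \ref{app:B}.
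\end{proof}

\section{Comparison of the two laws}\label{sec:compare}

The table lists the orders of the stability constants in the maximum norm.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c||c|c|}\hline
Group size & Arbitrary features & Independent features\\ \hline\hline
$\kappa\le\lambda$ & $\sqrt\kappa$ & $\sqrt\kappa$\\ \hline
$\lambda\le\kappa\le\lambda^2$ & $\sqrt\kappa$ & $\sqrt{\lambda\log(1+\kappa/\lambda)}$\\ \hline
$\lambda^2\le\kappa\le e^\lambda$ & $\lambda$ & $\sqrt{\lambda\log\kappa}$\\ \hline
$e^\lambda\le\kappa$ & $\lambda$ & $\lambda$\\ \hline
\end{tabular}
\end{center}
Dependence matters most at $\kappa\asymp\lambda^2$, where it costs a factor of order $\sqrt{\lambda/\log\lambda}$.

\subsection{Cases without amplification}
For $p=2$ and a Euclidean output norm, alternating transforms are orthogonal projections. Hence $K_2=1$, in agreement with \cite{MKFK}.

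Affine predictors with Gaussian inputs, studied in \cite[Appendix B]{B}, show no amplification in any norm. Write $f(X)=b+\Lambda G$ with $G$ standard Gaussian. In each order, the increments of $A$ sum to $\Lambda\Pi G=\E[\Lambda G\mid\Pi G]$ for an orthogonal projection $\Pi$. Thus $\|\phi_Af\|_p\le\|\Lambda G\|_p\le\|f\|_p$, the last step by symmetry of $G$.

\subsection{Consequences for scalar predictors}
On the uniform cube, $\phi_A$ multiplies the Walsh character of $S\ne\varnothing$ by $|S\cap A|/|S|$. It is the second-order Riesz transform associated with $A$. Taking $m=1$ in Theorem \ref{thm:ind} gives
\[
\|\phi_A\|_{L^p(\{0,1\}^n)\to L^p(\{0,1\}^n)}\asymp\min\Big\{p,\sqrt{p\log(1+\kappa/p)}\Big\},\qquad 2\le p<\infty.
\]

Next, suppose two $[0,1]$-valued predictors of independent features differ with probability at most $\varepsilon\in(0,1]$. Take $p=2+\log(1/\varepsilon)$ and $q=p/(p-1)$, so that $\|f-g\|_q\le e\varepsilon$. Since $\phi_A$ is self-adjoint, its norms on $L^p$ and $L^q$ agree, and
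\[
\E|\phi_Af-\phi_Ag|\lesssim\varepsilon\min\Big\{p,\sqrt{p\log(1+\kappa/p)}\Big\}.
\]
The first term is what the argument of \cite{PK} yields. The second improves on it when $\log\kappa=o(\log(1/\varepsilon))$.

\section{Conclusions and open problems}\label{sec:end}

The Shapley axioms separate the outputs, but the stability of grouped explanations depends on the geometry of the output space. Martingales of length $\sqrt\kappa$ describe this dependence up to absolute constants. These are worst-case results about exact conditional SHAP values, and they make no claim about typical trained models. Three questions remain open here.
\begin{itemize}
\item[1.] \textbf{Independent features and general norms.} Which invariant of $Y$ is equivalent to $K_p^{\ind}(n,k;Y)$?
\item[2.] \textbf{Moderate correlation.} Our Gaussian examples have nearly singular covariance. What is the sharp law under a bound on the condition number?
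\item[3.] \textbf{Small exponents.} Theorem \ref{thm:main} covers $p<2$, but our formulas for $\ell_\infty^m$ do not. What replaces them?
\end{itemize}

\begin{thebibliography}{99}
\bibitem{AJL} K. Aas, M. Jullum, A. L\o land, Explaining individual predictions when features are dependent: more accurate approximations to Shapley values, \emph{Artificial Intelligence} 298 (2021).
\bibitem{BGL} D. Bakry, I. Gentil, M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.
\bibitem{B} U. Biccari, A. Ib\'a\~nez de Opakua, J. M. Mato, \'O. Millet, R. Morales, E. Zuazua, Fair feature attribution for multi-output prediction: a Shapley-based perspective, arXiv:2602.22882.
\bibitem{Bu} D. L. Burkholder, Boundary value problems and sharp inequalities for martingale transforms, \emph{Ann. Probab.} 12 (1984).
\bibitem{CD} Y. Chen, G. Dai, Randomized second order Riesz projections on the Hamming cube, arXiv:2606.28793.
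\bibitem{DP} K. Domelevo, S. Petermichl, Sharp $L^p$ estimates for discrete second order Riesz transforms, \emph{Adv. Math.} 262 (2014).
\bibitem{DF} T. A. Driscoll, B. Fornberg, Interpolation in the limit of increasingly flat radial basis functions, \emph{Comput. Math. Appl.} 43 (2002).
\bibitem{GMS} S. Geiss, S. Montgomery-Smith, E. Saksman, On singular integral and martingale transforms, \emph{Trans. Amer. Math. Soc.} 362 (2010).
\bibitem{HN} T. Hyt\"onen, A. Naor, Pisier's inequality revisited, \emph{Studia Math.} 215 (2013).
\bibitem{HNVW} T. Hyt\"onen, J. van Neerven, M. Veraar, L. Weis, \emph{Analysis in Banach Spaces, Vol. I}, Springer, 2016.
\bibitem{IHV} P. Ivanisvili, R. van Handel, A. Volberg, Rademacher type and Enflo type coincide, \emph{Ann. of Math.} 192 (2020).
\bibitem{Ka} O. Kallenberg, \emph{Foundations of Modern Probability}, 2nd ed., Springer, 2002.
\bibitem{LLTZ} K. Lee, Z. Liu, W. Tang, Y. Zhang, Faithful group Shapley value, arXiv:2505.19013.
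\bibitem{LCL} C. Lin, I. Covert, S.-I. Lee, On the robustness of removal-based feature attributions, \emph{NeurIPS}, 2023.
\bibitem{LL} S. M. Lundberg, S.-I. Lee, A unified approach to interpreting model predictions, \emph{NeurIPS}, 2017.
\bibitem{MKFK} A. Miroshnikov, K. Kotsiopoulos, K. Filom, A. Ravi Kannan, Stability theory of game-theoretic group feature explanations for machine learning models, arXiv:2102.10878.
\bibitem{Ow} G. Owen, Multilinear extensions of games, \emph{Management Sci.} 18 (1972).
\bibitem{PK} R. Peretz, D. Kraizberg, Entropy bounds for local coordination and graph amenability, arXiv:2606.01963.
\bibitem{PV} S. Petermichl, A. Volberg, Heating of the Ahlfors--Beurling operator: weakly quasiregular maps on the plane are quasiregular, \emph{Duke Math. J.} 112 (2002).
\bibitem{Sh} L. S. Shapley, A value for $n$-person games, in \emph{Contributions to the Theory of Games II}, Princeton, 1953.
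\bibitem{Web} R. J. Weber, Probabilistic values for games, in \emph{The Shapley Value}, Cambridge, 1988.
\bibitem{We} J. Wenzel, Ideal norms associated with the UMD-property, arXiv:math/9710202.
\bibitem{Gl} \emph{When does learning to predict imply learning to explain? Sharp guarantees for global feature importance}, arXiv:2612.43029.
\end{thebibliography}

\appendix

\section{Proof of the main results}\label{app:A}

\begin{proof}[Proof of Theorem \ref{thm:order}]
Write an order as $(i_1,\dots,i_n)$ and put $S_s=\{i_1,\dots,i_s\}$.

\smallskip\noindent\textit{Step 1: construction.}
For a coalition $S$ of size $1\le s\le n-1$, define two probability vectors on $\mathcal A$ by
\[
\alpha_S(A)=\frac{|A\cap S|}{s},\qquad\gamma_S(A)=\frac{|A\setminus S|}{n-s}.
\]
Let $c_S$ be a maximal coupling of $\alpha_S$ and $\gamma_S$, so that $c_S(A,A)=\min\{\alpha_S(A),\gamma_S(A)\}$ for every $A$. Choose $i_1$ uniformly. If $S_s=S$ and $i_s\in A$, select a group $B$ with probability $c_S(A,B)/\alpha_S(A)$, and then select $i_{s+1}$ uniformly in $B\setminus S$.

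We claim that $\PP(S_s=S,\,i_s=i)=1/\big(s\binom ns\big)$ whenever $|S|=s$ and $i\in S$. This holds for $s=1$. If it holds for $s$, then $\PP(S_s=S,\,i_s\in A)=\alpha_S(A)/\binom ns$. For $j\in B\setminus S$ it follows that
\[
\PP(S_s=S,\,i_{s+1}=j)=\frac{\sum_Ac_S(A,B)}{\binom ns|B\setminus S|}
=\frac1{(n-s)\binom ns}=\frac1{(s+1)\binom n{s+1}} .
\]
This proves the claim. The last quantity equals $w(S)$, so we have a Shapley order.

\smallskip\noindent\textit{Step 2: minimality.}
In any Shapley order, $S_s$ is uniform among sets of size $s$. Given $S_s=S$, the events $i_s\in A$ and $i_{s+1}\in A$ have probabilities $\alpha_S(A)$ and $\gamma_S(A)$. A run of $A$ therefore starts at position $s+1$ with conditional probability at least $(\gamma_S(A)-\alpha_S(A))_+$. Our order attains equality. A run starts at position $1$ with probability $k/n$ in every Shapley order. Minimality follows.

\smallskip\noindent\textit{Step 3: counting runs.}
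The hypergeometric variable $h_s=|A\cap S_s|$ has mean $ks/n$ and variance $s(n-s)k(n-k)/(n^2(n-1))$. The positive part of a centered variable has mean at most half its standard deviation. Hence
\[
\E R_A=\frac kn+\sum_{s=1}^{n-1}\frac{n\,\E(ks/n-h_s)_+}{s(n-s)}
\le\frac kn+\frac12\sqrt{\frac{k(n-k)}{n-1}}\sum_{s=1}^{n-1}\frac1{\sqrt{s(n-s)}} .
\]
By convexity, the last sum is at most $\int_0^n(x(n-x))^{-1/2}dx=\pi$. Finally, $k(n-k)\le\kappa(n-1)$.
\end{proof}

The signed quantities $\alpha_S(A)-\gamma_S(A)$ also appear in the formula for group totals in \cite[Lemma 1]{LLTZ}.

We now abbreviate $\beta(r)=\beta_p(r;Y)$. Two standard facts are needed.

\begin{lemma}\label{lem:beta}
The function $\beta$ is nondecreasing and subadditive, and $\beta(r)\le2r$. If the terms of an alternating transform of length at most $r$ are multiplied by numbers in $[0,\eta]$, the resulting operator has norm at most $\eta\beta(r)$.
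\end{lemma}

\begin{proof}
Repeating a $\sigma$-algebra adds a zero term, splitting the sum gives subadditivity, and each term has norm at most $2$. A vector in $[0,1]^r$ is a convex combination of vectors in $\{0,1\}^r$, and deleting terms leaves an alternating transform.
\end{proof}

\begin{lemma}\label{lem:real}
The supremum defining $\beta(r)$ is unchanged if one requires $\F_\nu=\sigma(G_1,\dots,G_\nu)$, with independent standard Gaussians $G_\nu$, and takes $F$ to be $\F_{2r}$-measurable.
\end{lemma}

\begin{proof}
Given any filtration and $F$, put $M_\nu=\E[F\mid\F_\nu]$. A probability kernel into a Polish space can be realized as a measurable function of its argument and an independent uniform variable \cite[Lemma 3.22]{Ka}. A Gaussian variable serves equally well. Applying this to the conditional laws of $M_\nu$ given $M_1,\dots,M_{\nu-1}$, we obtain a sequence
\[
M'_\nu=\psi_\nu(M'_1,\dots,M'_{\nu-1},G_\nu)
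\]
with the same joint law as $(M_\nu)$. For $\nu\ge2$, integration in $G_\nu$ gives the mean of the conditional law, which is $M'_{\nu-1}$. So $(M'_\nu)$ is a martingale for the Gaussian filtration. The transform of $M'_{2r}$ has the same law as that of $F$, and $\|M'_{2r}\|_p\le\|F\|_p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textit{Step 1: upper bounds.}
Apply Theorem \ref{thm:order} to $\{A,[n]\setminus A\}$. Then
\[
\phi_A=\E_\sigma\sum_{i\in A}\big(E_{P_i(\sigma)\cup\{i\}}-E_{P_i(\sigma)}\big).
\]
After telescoping within runs, the inner sum is an alternating transform of length $R_A$. Thus $\|\phi_A\|\le\E\beta(R_A)\le\beta(\infty)$. With $r=\lceil\sqrt\kappa\,\rceil$, Lemma \ref{lem:beta} gives
\[
\E\beta(R_A)\le\E\lceil R_A/r\rceil\,\beta(r)\le\Big(1+\frac{\E R_A-1}{r}\Big)\beta(r)\le\Big(1+\frac\pi2\Big)\beta(r)\le3\beta(r).
\]

\smallskip\noindent\textit{Step 2: a Gaussian limit.}
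Let $K$ be the stability constant restricted to nondegenerate Gaussian laws. Take $A=[k]$ and $l=n-k$. Let $\Xi=(Z_1,\dots,Z_k,W_1,\dots,W_l)$ be standard Gaussian, and for $\varepsilon>0$ set
\[
X_i=\sum_{\nu=1}^k(\varepsilon i)^{\nu-1}Z_\nu\quad(i\le k),\qquad
X_{k+i}=\sum_{\nu=1}^l(\varepsilon i)^{\nu-1}W_\nu\quad(i\le l).
\]
The limit $\varepsilon\to0$ is modeled on the flat limit of interpolation theory \cite{DF}. The Vandermonde matrices are invertible, so $X$ is nondegenerate and every function of $\Xi$ is a function of $X$.

Suppose $|S\cap A|=a$ and $|S\setminus A|=b$. The divided difference of the first polynomial at $c$ of its nodes equals $Z_c$ plus a combination of $Z_{c+1},\dots,Z_k$ with coefficients $O(\varepsilon)$. The same holds for the second polynomial. The divided differences at the first $1,2,\dots$ observed nodes of each polynomial span the same space as the coordinates of $X_S$. Therefore observing $X_S$ amounts to observing $\Pi_\varepsilon\Xi$, where the orthogonal projection $\Pi_\varepsilon$ converges to the projection onto the coordinates $Z_1,\dots,Z_a,W_1,\dots,W_b$. Let $E_S^0$ denote conditional expectation given these coordinates.

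For an independent copy $\Xi'$ of $\Xi$,
\[
\E[F(\Xi)\mid X_S]=\E_{\Xi'}F\big(\Pi_\varepsilon\Xi+(I-\Pi_\varepsilon)\Xi'\big).
\]
This converges to $E_S^0F$ in $L^1(Y)$ for bounded continuous $F$, and hence for all $F\in L^1(Y)$ by density and contractivity. Let $T$ be the operator obtained from $\phi_A$ by replacing each $E_S$ with $E_S^0$. Passing to an almost surely convergent subsequence, with Fatou's lemma if $p<\infty$, we get
\begin{equation}\label{eq:T}
\|TF\|_p\le K\|F\|_p .
\end{equation}

\smallskip\noindent\textit{Step 3: encoding a martingale.}
To prove \eqref{eq:fine} we may assume $\kappa>20r^2$. Put $\theta_\nu=(2\nu-1)/(4r)$ for $1\le\nu\le2r$, and
\[
a_j=\lceil k\theta_{2j}\rceil,\qquad b_j=\lceil l\theta_{2j-1}\rceil,\qquad
G_{2j}=Z_{a_j},\qquad G_{2j-1}=W_{b_j}\qquad(1\le j\le r).
\]
Both index sequences increase strictly, since $k,l\ge r$. We let $T$ act on functions of $G_1,\dots,G_{2r}$. For $0\le j\le r$, let $U_j$ integrate out the $G_{2\nu}$ with $\nu>j$, and let $V_j$ integrate out the $G_{2\nu-1}$ with $\nu>j$. Then $U_jV_i$ is a conditional expectation, and its $\sigma$-algebra increases in both indices.

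Compute $T$ from the uniform order generated by independent uniform arrival times in $[0,1]$. Let $t_j$ be the $a_j$-th arrival time in $A$, and $t_i'$ the $b_i$-th arrival time outside $A$. Among the arrivals in $A$, only those at $t_1,\dots,t_r$ change the conditional expectation. Consequently
\[
T=\sum_{j=1}^r(U_j-U_{j-1})\Big(V_0+\sum_{i=1}^r\PP(t'_i<t_j)(V_i-V_{i-1})\Big).
\]
With $e_{ji}=\PP(t'_i<t_j)-\mathbf 1_{\{i\le j\}}$, this becomes
\begin{equation}\label{eq:split}
T=T_0+\sum_{i,j=1}^re_{ji}(U_j-U_{j-1})(V_i-V_{i-1}),\qquad
T_0=\sum_{j=1}^r(U_jV_j-U_{j-1}V_j).
\end{equation}
The operator $T_0$ is the alternating transform of the filtration generated by $G_1,\dots,G_{2r}$. By Lemma \ref{lem:real}, $\|T_0\|=\beta(r)$.

\smallskip\noindent\textit{Step 4: absorbing the error.}
The order statistic $t_j$ has variance at most $1/(4k)$. Its mean $a_j/(k+1)$ lies within $1/k$ of $\theta_{2j}$. The analogous statements hold for $t_i'$, which is independent of $t_j$. Hence
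\[
\E\big[(t_j-t_i')-(\theta_{2j}-\theta_{2i-1})\big]^2\le\frac1{2\kappa}+\frac4{\kappa^2}\le\frac1\kappa .
\]
For $d=j-i$ we have $\theta_{2j}-\theta_{2i-1}=(2d+1)/(2r)$. Chebyshev's inequality yields
\[
|e_{ji}|\le\eta_d:=\frac{4r^2}{\kappa(2d+1)^2}.
\]
For fixed $d$, the numbers $e_{j,j-d}$ have a common sign. The corresponding part of the double sum in \eqref{eq:split} is
\[
\sum_je_{j,j-d}(U_j-U_{j-1})V_{j-d}-\sum_je_{j,j-d}(U_j-U_{j-1})V_{j-d-1}.
\]
Each sum is a weighted alternating transform, because $(j-1,i)\le(j,i)\le(j,i+1)$ coordinatewise. By Lemma \ref{lem:beta}, each has norm at most $\eta_d\beta(r)$. Since $\sum_{d\in\mathbb Z}(2d+1)^{-2}=\pi^2/4$,
\[
\|T-T_0\|\le\frac{2\pi^2r^2}{\kappa}\beta(r)\le\frac{20r^2}{\kappa}\beta(r).
\]
Together with \eqref{eq:T}, this proves \eqref{eq:fine}.

\smallskip\noindent\textit{Step 5: conclusion.}
If $\kappa\ge40$, take $r=\lfloor\sqrt{\kappa/40}\rfloor$. Then $K\ge\beta(r)/2$ and $\lceil\sqrt\kappa\,\rceil\le13r$, so $\beta(\lceil\sqrt\kappa\,\rceil)\le26K$. If $\kappa<40$, then $\beta(\lceil\sqrt\kappa\,\rceil)\le14$. Also $K\ge1$, because for independent features $\phi_A$ fixes every centered function of one feature in $A$. This proves \eqref{eq:main}.
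\end{proof}

The next lemma turns the value of an operator at one point into a multi-output lower bound. We regard $\{0,1\}^N$ as a group under addition modulo $2$, with its uniform measure.

\begin{lemma}\label{lem:translate}
Let $N\le\lambda$. Let $T$ be a linear operator on functions on $\{0,1\}^N$ that commutes with translations, and let $|F|\le1$. Then the norm of $T$ on $L^p(\{0,1\}^N;\ell_\infty^m)$ is at least $|TF(0)|/2$.
\end{lemma}

\begin{proof}
Choose a set $\mathcal U$ of $\min\{m,2^N\}$ points. Let $f$ have the coordinates $F(\,\cdot+u)$ for $u\in\mathcal U$, and let any remaining coordinates be zero. Then $\|f\|_p\le1$, and $\|Tf(u)\|_\infty\ge|TF(0)|$ for $u\in\mathcal U$. The measure of $\mathcal U$ is $\min\{1,m2^{-N}\}\ge2^{-p}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:max}]
By Theorem \ref{thm:main}, it suffices to check the essentially classical estimate $\beta_p(r;\ell_\infty^m)\asymp\min\{r,\lambda\}$.

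Let $u_p(Y)$ be the UMD constant, that is, the best $L^p(Y)$ bound for martingale transforms by deterministic signs. A transform with coefficients in $\{0,1\}$ is the mean of two such transforms, so $\beta_p(r;Y)\le u_p(Y)$. We use two published results. First, $u_s(\R)=s-1$ for $2\le s<\infty$ \cite{Bu}, which by Fubini's theorem gives $u_s(\ell_s^m)=s-1$. Second,
\[
u_p(Y)\lesssim\Big(\frac ps+\frac{p'}{s'}\Big)u_s(Y)\qquad(1<p,s<\infty),
\]
where primes denote conjugate exponents \cite[Theorem 4.2.3]{HNVW}. Take $s=\lambda\ge p\ge2$. Since $\|y\|_\infty\le\|y\|_\lambda\le e\|y\|_\infty$ on $\R^m$, we obtain $\beta_p(r;\ell_\infty^m)\lesssim\lambda$. Lemma \ref{lem:beta} supplies the bound $2r$.

For the lower bound let $r_0=\min\{r,\lfloor\lambda/2\rfloor\}$ and $N=2r_0$. On $\{0,1\}^N$ take $T=\sum_{j=1}^{r_0}(E_{[2j]}-E_{[2j-1]})$ and $F(x)=(-1)^{z(x)}$, where $z(x)$ counts the leading zeros of $x$. The numbers $y_\nu=(-1)^\nu E_{[\nu]}F(0)$ satisfy $y_N=1$ and $y_\nu=(1-y_{\nu+1})/2$. They lie in $[0,1]$, so
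\[
TF(0)=\sum_{j=1}^{r_0}(y_{2j}+y_{2j-1})=\sum_{j=1}^{r_0}\frac{1+y_{2j}}2\ge\frac{r_0}2 .
\]
Lemma \ref{lem:translate} gives $\beta_p(r;\ell_\infty^m)\ge r_0/4\gtrsim\min\{r,\lambda\}$.
\end{proof}

\section{The role of independence}\label{app:B}

This appendix proves Theorem \ref{thm:ind}. Let $\mu=\mu_1\otimes\dots\otimes\mu_n$, and let $C_i$ integrate out the $i$-th variable. Put
\[
D_i=I-C_i,\qquad L_A=\sum_{i\in A}D_i,\qquad L=L_{[n]},\qquad
H_t=e^{-tL}=\prod_{i=1}^n\big(e^{-t}I+(1-e^{-t})C_i\big).
\]
These operators commute, and $E_S=\prod_{j\notin S}C_j$. Expanding $D_iH_t$ and using $w(S)=\int_0^1u^{|S|}(1-u)^{n-1-|S|}du$ with $u=e^{-t}$ gives Owen's formula \cite{Ow} in the form
\begin{equation}\label{eq:owen}
\phi_A=\int_0^\infty L_AH_t\,dt .
\end{equation}

Let $X^i$ be $X$ with its $i$-th coordinate independently resampled, and write $\delta_ia=a(X)-a(X^i)$. Then $\E[(D_ia)b]=\frac12\E[\delta_ia\,\delta_ib]$. Set $\Gamma_i(a)=\frac12\E[(\delta_ia)^2\mid X]$ and $\Gamma=\sum_i\Gamma_i$.

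\subsection{The upper bound}
We use the heat-flow method for bilinear estimates \cite{PV,DP}, with a convex function adapted to the maximum norm. The first lemma is the reverse Poincar\'e inequality of Bakry--\'Emery theory \cite{BGL}, proved here for completeness.

\begin{lemma}\label{lem:grad}
For bounded real $a$ and $t>0$, we have $2(e^t-1)\Gamma(H_ta)\le H_t(a^2)$.
\end{lemma}

\begin{proof}
In the $i$-th variable,
\[
\Gamma_i(e^{-sD_i}a)=e^{-2s}\Gamma_i(a)\le e^{-s}e^{-sD_i}\Gamma_i(a).
\]
Jensen's inequality in the other variables then gives $\Gamma(H_sa)\le e^{-s}H_s\Gamma(a)$. Since $2bLb-L(b^2)=2\Gamma(b)$,
\[
\frac d{ds}H_s\big[(H_{t-s}a)^2\big]=2H_s\Gamma(H_{t-s}a)\ge2e^s\Gamma(H_ta).
\]
Integrate over $0\le s\le t$.
\end{proof}

Let $q=p/(p-1)\in(1,2]$. For $u\in(0,\infty)^m$ write $|u|=\sum_\ell u_\ell$ and $\omega_\ell(u)=u_\ell|u|^{1-q}$.

\begin{lemma}\label{lem:psi}
There is a smooth function $\Psi$ on $(0,\infty)^m$ such that $0\le\Psi(u)\le5\lambda|u|^q$ and
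\[
\langle u-v,\nabla\Psi(u)-\nabla\Psi(v)\rangle\ge\sum_{\ell=1}^m\frac{(u_\ell-v_\ell)^2}{\omega_\ell(u)+\omega_\ell(v)} .
\]
\end{lemma}

\begin{proof}
Define
\[
Q(u)=2|u|+\frac1\lambda\sum_\ell u_\ell\log\frac{u_\ell}{|u|},\qquad\Psi(u)=\lambda\big(Q(u)^q+|u|^q\big).
\]
Since $\lambda\ge\log m$, we have $|u|\le Q(u)\le2|u|$. This gives the bound on $\Psi$. Next,
\[
\lambda Q''(u)[h,h]=\sum_\ell\frac{h_\ell^2}{u_\ell}-\frac{(\sum_\ell h_\ell)^2}{|u|}\ge0 .
\]
Using $qQ^{q-1}\ge|u|^{q-1}$ and $\lambda q(q-1)\ge1$, we obtain
\[
\Psi''(u)[h,h]\ge|u|^{q-1}\lambda Q''(u)[h,h]+|u|^{q-2}\Big(\sum_\ell h_\ell\Big)^2=\sum_\ell\frac{h_\ell^2}{\omega_\ell(u)} .
\]
If $z=\theta u+(1-\theta)v$ with $0<\theta<1$, then $|z|\ge\theta|u|$ and $|z|\ge(1-\theta)|v|$. Hence
\[
\omega_\ell(z)\le\theta^{2-q}\omega_\ell(u)+(1-\theta)^{2-q}\omega_\ell(v)\le\omega_\ell(u)+\omega_\ell(v).
\]
Integrating the Hessian bound along the segment, with $h=u-v$, completes the proof.
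\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:ind}]
The bound $K_p^{\ind}\lesssim\lambda$ follows from Corollary \ref{cor:max}. For the other bound we may assume $k=\kappa$. Indeed, $\phi_A+\phi_{[n]\setminus A}=I-E_\varnothing$ has norm at most $2$, while $\lambda\log(1+\kappa/\lambda)\ge2\log(3/2)$. By density, it suffices to treat bounded $f$ with $\|f\|_{L^p(\ell_\infty^m)}\le1$. Write $f_t=H_tf$ and $M(x)=\max_\ell|f_\ell(x)|$.

\smallskip\noindent\textit{Step 1: small times.}
For real $a$ we have $(D_ia)^2\le2\Gamma_i(a)$, so $(L_Aa)^2\le2k\Gamma(a)$. By Lemma \ref{lem:grad}, every coordinate satisfies $(L_Af_{t,\ell})^2\le kH_t(M^2)/(e^t-1)$. Since $H_t$ is a contraction on $L^{p/2}$,
\begin{equation}\label{eq:small}
\|L_Af_t\|_{L^p(\ell_\infty^m)}\le\sqrt{\frac k{e^t-1}} .
\end{equation}
The right side has integral $\pi\sqrt k$ over $(0,\infty)$. This settles the case $k\le\lambda$, in which $k\asymp\lambda\log(1+k/\lambda)$.

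\smallskip\noindent\textit{Step 2: large times.}
Let $g$ take values in a compact subset of $(0,\infty)^m$, with $\E|g|^q\le1$. Put $g_t=H_tg$ and
\[
\mathcal I(t)=-\frac d{dt}\E\Psi(g_t)=\frac12\sum_{i=1}^n\E\big\langle\delta_ig_t,\delta_i(\nabla\Psi(g_t))\big\rangle .
\]
By Lemma \ref{lem:psi}, $\mathcal I\ge0$ and $\int_0^\infty\mathcal I\le5\lambda$. Apply the Cauchy--Schwarz inequality to
\[
\E\langle L_Af_t,g_t\rangle=\frac12\sum_{i\in A}\sum_\ell\E[\delta_if_{t,\ell}\,\delta_ig_{t,\ell}].
\]
Using Lemma \ref{lem:psi}, the exchangeability of $X$ and $X^i$, and then Lemma \ref{lem:grad}, we find
\begin{align*}
|\E\langle L_Af_t,g_t\rangle|^2
&\le\mathcal I(t)\cdot\frac12\sum_{i,\ell}\E\Big[\big(\omega_\ell(g_t(X))+\omega_\ell(g_t(X^i))\big)(\delta_if_{t,\ell})^2\Big]\\
&=2\mathcal I(t)\sum_\ell\E\big[\omega_\ell(g_t)\Gamma(f_{t,\ell})\big]\\
&\le\frac{\mathcal I(t)}{e^t-1}\,\E\big[|g_t|^{2-q}H_t(M^2)\big]\le\frac{\mathcal I(t)}{e^t-1}.
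\end{align*}
The last step is H\"older's inequality, since $(2-q)/q+2/p=1$.

For $\tau>0$ we have $\int_\tau^\infty(e^t-1)^{-1}dt\le\log(1+1/\tau)$. As $H_t$ is self-adjoint,
\[
\Big|\E\Big\langle\int_{2\tau}^\infty L_Af_t\,dt,\,g\Big\rangle\Big|
=2\Big|\int_\tau^\infty\E\langle L_Af_t,g_t\rangle\,dt\Big|
\le2\sqrt{5\lambda\log(1+1/\tau)} .
\]
By approximation, this holds for every nonnegative $g$ in the unit ball of $L^q(\ell_1^m)$. Splitting into positive and negative parts extends it to the whole ball at the cost of a factor $2$. Duality, \eqref{eq:owen} and \eqref{eq:small} now give
\[
\|\phi_Af\|_{L^p(\ell_\infty^m)}\le2\sqrt{2k\tau}+4\sqrt{5\lambda\log(1+1/\tau)} .
\]
For $k\ge\lambda$, choose $\tau=\lambda/k$.
\end{proof}

\subsection{The lower bound}
Let $\mu$ be uniform on $\{0,1\}^n$. We differentiate the semigroup through its kernel of biased coins, as in \cite{IHV}.

\begin{lemma}\label{lem:scales}
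Put $b_j=17^{j-1}$. Suppose the integers $d,J\ge1$ satisfy $2dJ\le\lambda$ and $d\sum_{j=1}^Jb_j\le\kappa$. Then the norm of $\phi_A$ on $L^p(\mu;\ell_\infty^m)$ is at least $J\sqrt d/560$.
\end{lemma}

\begin{proof}
\textit{Step 1: block parities.}
For each $j\le J$, choose $d$ blocks of size $b_j$ in $A$ and $d$ blocks of size $b_j$ outside $A$, all disjoint. Denote their parities by $\eta_{j\nu}$ and $\eta'_{j\nu}$, for $\nu\le d$. They define a measure-preserving homomorphism $\chi:\{0,1\}^n\to\{0,1\}^{2dJ}$. Characters pull back to characters, and these are eigenfunctions of $\phi_A$ by \eqref{eq:owen}. Hence $\phi_A(F\circ\chi)=(TF)\circ\chi$ for an operator $T$ commuting with translations. By Lemma \ref{lem:translate}, it suffices to find $|F|\le1$ with $|TF(0)|\ge J\sqrt d/280$.

\smallskip\noindent\textit{Step 2: the test function.}
Set
\[
\Delta_j=\sum_{\nu=1}^d(\eta_{j\nu}-\eta'_{j\nu}),\qquad
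N_j=\sum_{\nu=1}^d|\eta_{j\nu}-\eta'_{j\nu}|,\qquad
j_*=\min\{j:N_j\ge d/4\}.
\]
Let $F=\operatorname{sgn}\Delta_{j_*}$, with $\operatorname{sgn}0=0$ and with $F=0$ if $j_*$ does not exist. Exchanging $\eta$ and $\eta'$ changes the sign of $F$.

Put $\rho_j(t)=(1-e^{-b_jt})/2$. The value of $e^{-sL_A-tL_{[n]\setminus A}}(F\circ\chi)$ at $0$ is $\E F$, computed for independent Bernoulli variables $\eta_{j\nu}$ of mean $\rho_j(s)$ and $\eta'_{j\nu}$ of mean $\rho_j(t)$. Write $\E_t$ and $\PP_t$ for the case $s=t$. We differentiate in $s$ at $s=t$, using $\rho_j'/(\rho_j(1-\rho_j))=b_j/\sinh(b_jt)$. By \eqref{eq:owen} and the antisymmetry of $F$,
\begin{equation}\label{eq:scales}
\begin{aligned}
-TF(0)&=\sum_{j=1}^J\int_0^\infty\frac{b_j}{\sinh(b_jt)}\,\E_t\Big[F\sum_{\nu=1}^d\big(\eta_{j\nu}-\rho_j(t)\big)\Big]dt\\
&=\frac12\sum_{j=1}^J\int_0^\infty\frac{b_j}{\sinh(b_jt)}\,\E_t[F\Delta_j]\,dt .
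\end{aligned}
\end{equation}

Condition on all the numbers $|\eta_{j\nu}-\eta'_{j\nu}|$. This fixes $j_*$, and the $\Delta_j$ become independent sums of $N_j$ symmetric signs. By H\"older's inequality and the second and fourth moments, a sum of $N$ independent symmetric signs has mean absolute value at least $\sqrt{N/3}$. Therefore
\begin{equation}\label{eq:positive}
\E_t[F\Delta_j]=\E_t\big[\mathbf 1_{\{j_*=j\}}|\Delta_j|\big]\ge\sqrt{d/12}\;\PP_t(j_*=j).
\end{equation}
In particular, every integrand in the last line of \eqref{eq:scales} is nonnegative.

\smallskip\noindent\textit{Step 3: every scale contributes.}
Under $\PP_t$, the $N_i$ are independent binomial variables with $d$ trials and success probabilities $(1-e^{-2b_it})/2\le b_it$. Suppose $1\le b_jt\le2$. Markov's inequality gives
\[
\sum_{i<j}\PP_t(N_i\ge d/4)\le4t\sum_{i<j}b_i\le\frac{4tb_j}{16}\le\frac12 .
\]
Also $\frac25\le\E_tN_j/d\le\frac14+\frac34\PP_t(N_j\ge d/4)$, so $\PP_t(N_j\ge d/4)\ge\frac15$. By independence, $\PP_t(j_*=j)\ge\frac1{10}$. Since $\int_1^2du/\sinh u\ge\frac14$, equations \eqref{eq:scales} and \eqref{eq:positive} give
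\[
|TF(0)|\ge\frac J{80}\sqrt{\frac d{12}}\ge\frac{J\sqrt d}{280}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:ind}]
If $\kappa<\lambda$, apply Lemma \ref{lem:scales} with $J=1$ and $d=\min\{\kappa,\lfloor\lambda/2\rfloor\}\ge\kappa/4$. This suffices, because $\kappa\ge\lambda\log(1+\kappa/\lambda)$.

If $\kappa\ge\lambda$, take
\[
J=\min\big\{\lfloor\lambda/2\rfloor,\,1+\lfloor\log_{17}(\kappa/\lambda)\rfloor\big\},\qquad
d=\Big\lfloor\frac\lambda{2J}\Big\rfloor\ge\frac\lambda{4J}.
\]
Then $2dJ\le\lambda$ and $d\sum_jb_j\le\frac\lambda2\cdot\frac{17}{16}\cdot\frac\kappa\lambda\le\kappa$. Lemma \ref{lem:scales} applies, and
\[
J\sqrt d\ge\tfrac12\sqrt{\lambda J}\gtrsim\min\Big\{\lambda,\sqrt{\lambda\log(1+\kappa/\lambda)}\Big\}.\qedhere
\]
\end{proof}

\end{document}
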